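# Gaussian-Process Learning of Random Teachers in the Soft Committee Machine, from Matched to Ultra-Wide Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs learning in the soft committee machine (SCM) with $N\ge3$ inputs, $K$ student units, and a teacher made of $M\le K$ independent random units. Output weights are fixed and labels are noise-free. For every Lipschitz activation and every set of $P$ inputs, we bound the difference between the quenched free energy of the SCM and that of a Gaussian process. For Gaussian inputs, fixed inverse temperature $\beta$ and $M\to\infty$, the two models have the same free energy per example and the same training error whenever $P\ll NK$.

For ReLU activation and Gaussian inputs we locate the end of this regime, both at fixed $N\ge5$ and for $N\to\infty$ with $M$ at most polynomial in $N$. In terms of $\alpha=\beta P/(NK)$, the scale is $\alpha_*=M^{3/(N-1)}$. For $\alpha\ll\alpha_*$ the Gaussian free energy is asymptotically exact and the units are unspecialized. For $\alpha\gg\alpha_*$, with $K$ a multiple of $M$, it fails. In the high-temperature limit the same statements hold for the generalization error, and the failure is accompanied by specialization up to sign.

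## I. Introduction

Two theories describe learning in wide two-layer networks. The statistical mechanics of committee machines predicts a symmetric plateau followed by specialization of the hidden units [1, 2]. The infinite-width theory replaces the network by a Gaussian process, whose learning curve is set by the spectrum of a kernel [3].

Afanah and Rosenow [4] proposed a description of the SCM that extends to ultra-wide students. They found plateaus and an asymptotic $1/\alpha$ decay. They suggested that this picture differs qualitatively from the kernel regime expected for $K\to\infty$ at finite $N$, and they later listed the link to overparameterized networks as open [5]. Here we ask whether the SCM has a kernel regime, and how much data it takes to leave it.

Convergence of Bayesian networks to Gaussian processes is known for a fixed dataset [6, 7]. For growing datasets, a reduction to a linear model was conjectured in Ref. [8]. It was proved for Bayes-optimal students, first in a regime with $P\ll K$ [9] and then for $P\asymp N\asymp K$ [10]. Nonrigorous theories describe kernel renormalization by trainable output weights [11], condensation of a few units [12], and specialization at $P\asymp NK$ [13]. For models that are linear in their parameters, kernel behavior is known once the number of parameters sufficiently exceeds the sample size [14] or an effective dimension [15].

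The SCM is not linear in any of its parameters, and its prior is not conditionally Gaussian. A central limit theorem alone does not determine its partition function, which is exponentially small in the number of learned modes.

We prove a comparison between the two partition functions at this exponential scale. For independent random teacher vectors, $M\to\infty$ and any $K\ge M$, it leads to three results.

1. For Lipschitz activations, $N\ge3$, Gaussian inputs and fixed temperature, the Gaussian process gives the free energy per example and the training error for all $P\ll NK$. The underlying bound holds for arbitrary inputs (Theorem 1).
2. For ReLU, Gaussian inputs and fixed $N\ge5$, the agreement extends far beyond the number of weights. For $K=M$ it holds for $P\ll K^{(N+2)/(N-1)}$ (Theorem 2).
3. For ReLU and Gaussian inputs these ranges are sharp in order if $M$ divides $K$, and either $N\ge5$ is fixed or $M$ is at most polynomial in $N$. At high temperature, specialization then sets in at the scale where the kernel regime ends (Theorem 3).

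The proof treats the hidden units as successive steps of a control problem, in the spirit of Ref. [16]. The obstacle is that a few clustered units can create non-Gaussian fluctuations at little entropic cost. We remove these fluctuations by conditioning on a small sample of units, which adapts the pinning method [17]. A second tool is an anisotropic form of the Stein-kernel bound of Ref. [18]; see Ref. [19] for earlier quantitative Gaussian approximations of random networks.

## II. Model

We use the normalization of Ref. [4], with unit vectors $w_i=\boldsymbol J_i/\sqrt N$ and $b_j=\boldsymbol B_j/\sqrt N$:

$$
\sigma(\xi)=\frac{\sqrt M}{K}\sum_{i=1}^K g(w_i\cdot\xi),\qquad 
\tau(\xi)=\frac1{\sqrt M}\sum_{j=1}^M g(b_j\cdot\xi).\tag{1}
$$

Let $\mu$ be the uniform probability measure on the sphere. **The teacher vectors $B=(b_j)$ are independent with law $\mu$, and independent of the inputs.** This replaces the orthonormal teacher of Ref. [4] and allows $M>N$. Throughout, $N\ge3$ and $K\ge M$.

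For a probability measure $\nu$ on inputs, with finite second moment $S=\int\xi\xi^{\mathsf T}d\nu$, define

$$
\epsilon_\nu=\frac12\int(\sigma-\tau)^2d\nu,\qquad
F=-\mathbb E\ln\int e^{-t\epsilon_\nu}\,d\mu^{\otimes K}(W),\qquad e=\frac{\partial F}{\partial t}.\tag{2}
$$

Thus $e$ is the mean of $\epsilon_\nu$ in the Gibbs ensemble. Two choices of $\nu$ matter most.

- **Finite temperature.** Here $\nu$ is the empirical measure of $P$ inputs and $t=\beta P$. Then $F$ is the quenched free energy in units of temperature, and $e$ is the training error.
- **High temperature, written $\beta=0$.** Here $\nu$ is the standard Gaussian law. This is the limit $\beta\to0$ at fixed $t=\beta P$ studied in Ref. [4], and $e$ is the generalization error $\varepsilon_g$.

"Gaussian inputs" means either the second case, or the first case averaged over independent standard Gaussian inputs. We set

$$
\kappa=\frac KM,\quad \alpha=\frac t{NK},\quad u=\frac t\kappa=\alpha NM,\quad d=N-1,\quad a=\frac d{d+3},\quad \alpha_*=M^{3/d}.
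$$

Introduce the centered feature $\phi(w)\in L^2(\nu)$ by

$$
\phi(w)(\xi)=\sqrt u\,\Big[g(w\cdot\xi)-\int g(w'\cdot\xi)\,d\mu(w')\Big],
$$

and let $\Lambda$ be its covariance under $\mu$. Then $t\epsilon_\nu=\frac12|y-X|^2$, where

$$
X=\frac1{\sqrt K}\sum_i\phi(w_i),\qquad y=\frac{\sqrt K}M\sum_j\phi(b_j).
$$

The Gaussian-process model replaces the prior of $X$ by $\mathcal N(0,\Lambda)$. Its kernel is the prior covariance of the network, not the tangent kernel. Since $y$ has covariance $\kappa\Lambda$, its free energy is

$$
F_G=\frac12\ln\det(1+\Lambda)+\frac\kappa2D,\qquad D=\operatorname{Tr}\frac\Lambda{1+\Lambda},\qquad e_G=\frac{\partial F_G}{\partial t}.\tag{3}
$$

The number $D$ counts the learned modes.

For ReLU and Gaussian $\xi$, the covariance of two units with overlap $q$ is governed by

$$
\mathbb E_\xi\, g(w\cdot\xi)g(w'\cdot\xi)=\frac q4+\frac{\sqrt{1-q^2}+q\arcsin q}{2\pi}=\sum_lc_lq^l .
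$$

All $c_l$ are nonnegative, and the even ones are positive. This kernel has an eigenvalue $\lambda_l$ on the $n_l$ spherical harmonics $Y_{lm}$ of degree $l$. The Funk–Hecke formula (see Ref. [20], Appendix D) gives $\lambda_1=1/(4N)$, $\lambda_l=0$ for odd $l\ge3$, and

$$
\frac{\lambda_{l+2}}{\lambda_l}=\Big(\frac{l-1}{l+N+1}\Big)^2\quad(l\text{ even}),\qquad n_l=\frac{(2l+N-2)(l+N-3)!}{l!\,(N-2)!}.\tag{4}
$$

At fixed $N$, the even $\lambda_l$ are asymptotic to a constant times $l^{-d-3}$, and $n_l$ to a constant times $l^{d-1}$. At fixed $l$, $n_l\lambda_l\to c_l$ as $N\to\infty$. For $\beta=0$ the eigenvalues of $\Lambda$ are $u\lambda_l$, $l\ge1$, so

$$
e_G=\frac12\sum_{l\ge1}n_l\lambda_l\left[\frac{M/K}{1+u\lambda_l}+\frac1{(1+u\lambda_l)^2}\right].\tag{5}
$$

Our comparison holds for any centered Lipschitz map $\phi$ from the sphere to a Hilbert space.

**Proposition 1.** There are absolute constants $\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$ and $\Gamma=\eta^{18}M\ge1$. Suppose that $\psi=(1+\Lambda)^{-1/2}\phi$ satisfies one of

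$$
\text{(B)}\quad\sup_w|\psi(w)|^2\le\Gamma,\qquad\qquad\text{(L)}\quad\operatorname{Lip}(\psi)^2\le(N-2)\Gamma .
$$

Let $\Pi$ project onto the eigenvalues of $\Lambda$ that are at least $\eta^2$. Let $\mathcal W_k$ be the squared quadratic Wasserstein distance between $k^{-1/2}\sum_{i\le k}\Pi\phi(w_i)$, under $\mu^{\otimes k}$, and $\mathcal N(0,\Pi\Lambda)$. Then

$$
-\frac12\ln\det(1+\eta\Lambda)-C\eta F_G\;\le\;F-F_G\;\le\;C\eta F_G+\frac{C\kappa}{\eta^2}\,\mathcal W .\tag{6}
$$

Here $\mathcal W=\mathcal W_M+\mathcal W_n+\mathcal W_{n_0}$, with $n=\lceil\eta M\rceil$ and $n_0\in[n,2n)$ congruent to $K$ modulo $n$.

The proof is in Appendix A.

## III. Results and Discussion

The three theorems below are proved in Appendix B. We have not optimized the exponents in the error terms.

### A. Solutions for small $\alpha$ and arbitrary inputs

**Theorem 1.** Let $g$ be 1-Lipschitz, let $\nu$ be any input measure as in Sec. II, and put $\eta=(\alpha\|S\|+1/M)^{1/18}$. Then, with an absolute constant $C$,

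$$
\frac{|F-F_G|}t\le C\eta\,\frac{\operatorname{Tr}S}N,\qquad |e-e_G|\le C\sqrt\eta\;\frac{\operatorname{Tr}S}N.\tag{7}
$$

For Gaussian inputs the same bounds hold with $\operatorname{Tr}S/N$ replaced by $1$ and $\eta=(\alpha+\beta/K+1/M)^{1/18}$.

No relation between the widths and the input dimension is required. At fixed temperature, what matters is the number of examples per weight, and $P/K$ may diverge.

At finite temperature, $F$ also measures performance on unseen examples. Adding the examples one at a time gives

$$
F=-\sum_{p<P}\mathbb E\ln\big\langle e^{-\beta(\sigma(\xi)-\tau(\xi))^2/2}\big\rangle_p ,
$$

where the bracket is the Gibbs average after $p$ examples and $\xi$ is the next input. This is the cumulative prediction loss [21].

### B. Solutions for finite $N$

**Theorem 2.** Consider ReLU, Gaussian inputs, $N\ge5$ and $0\le\beta\le\beta_0$. There are $C,c>0$, depending only on $N$ and $\beta_0$, such that for $u\ge1$ and $\alpha\le c\,\alpha_*$,

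$$
\frac{|F-F_G|}t+|e-e_G|\le C\Big(\frac\alpha{\alpha_*}\Big)^{c}\,u^{-3/(N+2)} .\tag{8}
$$

The last factor is the order of $F_G/t$, so the bound controls the relative error of the free energy.

The condition $\alpha\ll\alpha_*$ says that the number of learned modes, which is of order $u^a$, is much smaller than $M$. Since $\alpha_*\to\infty$, a student with far fewer weights than examples can still behave as a Gaussian process.

### C. Solutions in the asymptotic regimes $\alpha\ll\alpha_*$ and $\alpha\gg\alpha_*$

The spacing between teacher vectors is of order $M^{-1/d}$. For fixed $0<r<1$, let $p(r)$ be the mean fraction of student vectors within distance $rM^{-1/d}$ of some $\pm b_j$. Let $p_0(r)$ be this fraction for an untrained student.

**Theorem 3.** Consider ReLU, Gaussian inputs, $0\le\beta\le\beta_0$ and $M\to\infty$, in either of two limits:

- **(F)** $N\ge5$ is fixed.
- **(P)** $N\to\infty$ and $M\le N^{k_0}$ for a fixed integer $k_0$, so that $\alpha_*\to1$.

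(i) If $\alpha/\alpha_*\to0$, then $F/F_G\to1$ and $p(r)-p_0(r)\to0$. For $\beta=0$, also $\varepsilon_g/e_G\to1$.

(ii) If $\alpha/\alpha_*\to\infty$ and $M$ divides $K$, then $F/F_G\to0$. For $\beta=0$, also

$$
\varepsilon_g\le C\,\frac{\ln(\alpha/\alpha_*)}\alpha,\qquad \frac{\varepsilon_g}{e_G}\to0,\qquad p(r)\to1\quad\text{for every }r.\tag{9}
$$

The threshold in $\alpha$ does not depend on $K$. Below it, Eq. (5) is the high-temperature learning curve for every width $K\ge M$. It has two simple forms.

In limit (P), if $\alpha\to0$ and $N^L\ll u\ll N^{L+1}$, then

$$
\varepsilon_g\to\frac12\Big(1+\frac MK\Big)\sum_{l>L}c_l .\tag{10}
$$

For $K=M$, the cases $L=1$ and $L=2$ give $\frac14-\frac1{2\pi}$ and $\frac14-\frac3{4\pi}$. These are the two plateau heights found in Ref. [4]. For a random teacher they are consecutive steps of one kernel learning curve, and the second step lies in the kernel regime when $M\gg N$.

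In limit (F), the number of kernel eigenvalues above $x$ is asymptotic to a constant times $x^{-a}$. If $u\to\infty$ and $\alpha\ll\alpha_*$, Eq. (5) therefore gives

$$
\varepsilon_g\sim A_N\,(1+a\kappa)\,\kappa^{-a}\;t^{-3/(N+2)},\tag{11}
$$

with $A_N>0$ depending only on $N$. At fixed $t$, the prefactor is smallest at

$$
\frac KM=\frac1{1-a}=\frac{N+2}3 .\tag{12}
$$

In this regime overparameterization improves generalization, and the best width is finite.

## IV. Conclusion

For a random teacher, the SCM has an exact Gaussian-process regime, although only its hidden weights are trained. For ReLU, in the two limits of Theorem 3 and for integer $K/M$, this regime ends at $\alpha\asymp M^{3/(N-1)}$. At high temperature the units specialize at the same scale. The kernel picture and the specialization picture thus describe the two sides of one crossover.

Our results concern equilibrium and do not determine the learning curve inside the window $\alpha\asymp\alpha_*$. At finite temperature they give the free energy and the training error, but not the mean-square test error. Orthonormal teachers, and the sharp range for $N\le4$, remain to be treated.

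## Appendix A: Derivation of the free-energy bounds

We prove Proposition 1. By projecting onto the leading eigenvectors of $\Lambda$ and passing to the limit, we may assume finite dimension. We write $|x|_A^2=\langle x,Ax\rangle$, and use $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Put

$$
\Omega=\operatorname{Cov}_\mu\psi=\frac\Lambda{1+\Lambda},\qquad\delta=\eta^6 .
$$

Then $\Gamma=\delta^3M$, $\operatorname{Tr}\Omega=D$ and $\kappa D\le2F_G$.

For random points $W$, let $\mathcal K(W|Z)$ be the mean relative entropy of their conditional law given $Z$, with respect to the product of copies of $\mu$. It obeys the chain rule and increases with conditioning. It bounds the mutual information of $W$ and $Z$, with equality when $W$ has the product law. The Gibbs variational principle is

$$
F=\min\Big\{\tfrac12\mathbb E|y-X|^2+\mathcal K(W|B)\Big\},\tag{A1}
$$

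where the minimum is over conditional laws of $W$ given $B$.

For a probability measure $\rho$ and a matrix $0\le A\le1$, put $x^2=2\Gamma\,\mathrm{KL}(\rho\|\mu)$. Then

$$
|\mathbb E_\rho\psi|\le x,\qquad \Big|\sqrt{\mathbb E_\rho|\psi|_A^2}-\sqrt{\operatorname{Tr}A\Omega}\Big|\le x.\tag{A2}
$$

Under (B), this follows from Pinsker's inequality and $\int(\sqrt{d\rho/d\mu}-1)^2d\mu\le\mathrm{KL}(\rho\|\mu)$. Under (L), it follows from Talagrand's inequality on the sphere, $W_2^2(\rho,\mu)\le2\,\mathrm{KL}(\rho\|\mu)/(N-2)$ [22].

### 1. Derivation of the entropy inequality

The following lemma gives nearly the Gaussian entropy inequality once the part of $h$ already revealed by earlier units is subtracted.

**Lemma 1.** Let $h$ be a bounded random vector, $\mathcal G$ a $\sigma$-field, and $w_1,\dots,w_n$ arbitrary random points. Put $h_j=\mathbb E[h|\mathcal G,w_1,\dots,w_j]$ and $\mathcal K=\mathcal K(w_1,\dots,w_n|h,\mathcal G)$. Then

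$$
\begin{aligned}
\sum_{j=1}^n\mathbb E\langle h-h_{j-1},\psi(w_j)\rangle\le{}&(1+10\delta)\mathcal K+\frac{1+\delta}2\sum_{j=1}^n\mathbb E|h-h_{j-1}|_\Omega^2\\
&+4\delta M\,\mathbb E|h|^2+\frac{\delta nD}M .
\end{aligned}\tag{A3}
$$

In particular, if the points have law $\mu^{\otimes n}$ and $\mathcal G$ is trivial,

$$
\mathbb E\Big\langle h,\sum_j\psi(w_j)\Big\rangle\le2\mathcal K+n\,\mathbb E|h|_\Omega^2+4\delta M\,\mathbb E|h|^2+\frac{\delta nD}M.\tag{A4}
$$

*Proof.* Set $R=\delta^2/\Gamma$, and for positive semidefinite $\Sigma$ define

$$
T(\Sigma)=\Sigma(1+\Sigma/R)^{-1},\qquad\Phi(\Sigma)=R\ln\det(1+\Sigma/R).
$$

First take one point $w$ and $\mathbb Eh=0$. Write $k=\mathcal K(w|h)$, which we may assume finite, and

$$
\Sigma=\operatorname{Cov}h,\quad\Sigma_w=\operatorname{Cov}(h|w),\quad q=\operatorname{Tr}\Sigma-\mathbb E\operatorname{Tr}\Sigma_w,\quad q'=\Phi(\Sigma)-\mathbb E\Phi(\Sigma_w).
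$$

Note that $q=\mathbb E|\mathbb E[h|w]|^2$. We claim

$$
\mathbb E\langle h,\psi(w)\rangle\le(1+10\delta)k+\frac{1+\delta}2\operatorname{Tr}\Sigma\Omega+2\delta M(q+q')+\frac{\delta D}M.\tag{A5}
$$

Applied conditionally at each step, this gives (A3): the decrements $q$ and $q'$ telescope, and $0\le\Phi\le\operatorname{Tr}$.

To prove (A5), we construct observations $v_s$ that depend on $h$ only through $w$, and matrices $J_s=J_s(v_s)$. With $\Sigma_s=\operatorname{Cov}(h|v_s)$ and $T_s=T(\Sigma_s)$, they will satisfy, for every fixed $A\ge0$,

$$
\begin{aligned}
\text{(i)}\quad&\mathbb E\langle h,\psi(w)\rangle\le k+\frac q{2R}+\sqrt{2\Gamma qk}+\frac12\int\mathbb E\operatorname{Tr}J_s^{\mathsf T}T_sJ_s\,ds,\\
\text{(ii)}\quad&\int\sup\|J_s\|^2ds\le\Gamma,\\
\text{(iii)}\quad&V(A):=\int\mathbb E\operatorname{Tr}J_s^{\mathsf T}AJ_s\,ds\le\Big(\sqrt{\operatorname{Tr}A\Omega}+\sqrt{8\|A\|\Gamma k}\Big)^2 .
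\end{aligned}
$$

*These properties imply (A5).* Let $T=T(\Sigma)$ and $U=(1+\Sigma/R)^{-1}=1-T/R$. The function $-\ln\det$ is 1-strongly convex on $\{0<U\le1\}$. Hence

$$
\Phi(\Sigma)-\Phi(\Sigma_s)+\operatorname{Tr}U(\Sigma_s-\Sigma)\ge\frac{\|T_s-T\|_2^2}{2R}.
$$

We have $\mathbb E\Sigma_s\le\Sigma$ and $\Sigma_s\ge\mathbb E[\Sigma_w|v_s]$. Since $\Phi$ is increasing and concave, it follows that $\mathbb E\|T_s-T\|_2^2\le2Rq'$.

By Cauchy–Schwarz and (ii), the integral in (i) is at most $V(T)+\sqrt{2Rq'\Gamma V(1)}$. Since $T\le\Sigma$ and $\|T\|\le R$, property (iii) gives

$$
\tfrac12V(T)\le\tfrac{1+\delta}2\operatorname{Tr}\Sigma\Omega+8\delta k,\qquad
\tfrac12\sqrt{2Rq'\Gamma V(1)}\le\delta k+\frac{2\Gamma q'}{\delta^2}+\frac{\delta^4D}\Gamma .
$$

Also $q/(2R)+\sqrt{2\Gamma qk}\le\delta k+\Gamma q/\delta^2$. With $\Gamma=\delta^3M$, these bounds sum to (A5).

Both constructions use one elementary inequality. For random vectors $h,z$ with cross-covariance $E=\operatorname{Cov}(h,z)$, and any matrix $J$ of the same shape as $E$,

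$$
\operatorname{Tr}J^{\mathsf T}E\le\tfrac12\operatorname{Tr}J^{\mathsf T}T(\operatorname{Cov}h)J+\tfrac12\mathbb E|z|^2+\frac{\|E\|_2^2}{2R}.\tag{A6}
$$

Indeed, $E=(\operatorname{Cov}h)^{1/2}Z$ with $\|Z\|_2^2\le\mathbb E|z|^2$. Now apply Young's inequality with weight $1+\operatorname{Cov}h/R$.

*Construction under (B).* For $0<s<1$, let $v_s=w$ with probability $s$, and otherwise let $v_s$ be an independent copy of $w$. Put $J_s=\sqrt{2(1-s)}\,\psi(v_s)$. Then (ii) is immediate and (iii) follows from (A2).

Let $Q$ be the law of $h$, and $Q_v$ its law given $w=v$. Given $v_s=v$, its law is $Q_{s,v}=(1-s)Q+sQ_v$. With $z=d(Q_v-Q)/dQ_{s,v}$ we have

$$
\mathbb E[h|w=v]=\operatorname{Cov}_{Q_{s,v}}(h,z),\qquad \mathrm{KL}(Q_v\|Q)=\int_0^1(1-s)\,\mathbb E_{Q_{s,v}}z^2\,ds,
$$

the second identity by Taylor's formula. Apply (A6) with $J=\psi(v)$, integrate against $2(1-s)\,ds$, and average over $v$. Since $\mathbb E\,\mathrm{KL}(Q_w\|Q)\le k$, this gives (i).

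*Construction under (L).* Let $v_s$, $s>0$, be spherical Brownian motion started at $w$, with semigroup $P_s=e^{s\Delta/2}$. Put $J_s=\nabla P_s\psi(v_s)$. The gradient bound $|\nabla P_sf|\le e^{-(N-2)s/2}P_s|\nabla f|$ [22] gives (ii).

Let $p_s(\cdot|h)$ be the conditional density of $v_s$, and set

$$
z_s=\nabla\ln p_s(v_s|h),\quad\bar z_s=\mathbb E[z_s|v_s],\quad m_s=\mathbb E[h|v_s],\quad E_s=\operatorname{Cov}(h,z_s|v_s)=\nabla m_s .
$$

Differentiate the relative entropy, $\mathbb E|m_s|^2$ and $\mathbb E\langle h,P_s\psi(v_s)\rangle$ in $s$, and integrate by parts. This gives, respectively,

$$
\int\mathbb E|z_s|^2ds=2k,\qquad\int\mathbb E\|E_s\|_2^2\,ds\le q,\qquad
\mathbb E\langle h,\psi(w)\rangle=\int\mathbb E\big[\operatorname{Tr}J_s^{\mathsf T}E_s+\langle m_s,J_s\bar z_s\rangle\big]ds .
$$

Since $\mathbb E|m_s|^2\le q$, the last term contributes at most $\sqrt{2\Gamma qk}$. Now (A6) gives (i).

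Finally let $f(s)=\mathbb E|P_s\psi(v_s)|_A^2$. Jensen's inequality and (A2) give

$$
f(s)\le\mathbb E|\psi(v_{2s})|_A^2\le\bar f:=\big(\sqrt{\operatorname{Tr}A\Omega}+\sqrt{2\|A\|\Gamma k}\big)^2 .
$$

Integration by parts gives $f'(s)=-\mathbb E\operatorname{Tr}J_s^{\mathsf T}AJ_s-2\,\mathbb E\langle P_s\psi(v_s),AJ_s\bar z_s\rangle$. Thus $V(A)\le\bar f+2\sqrt{2\bar f\|A\|\Gamma k}$, which implies (iii). ∎

### 2. Derivation of the lower bound

We may assume $F\le F_G$. Let $(B,W)$ have the Gibbs law, which attains (A1) and is exchangeable in the student units. The numbers

$$
k_i=\mathcal K(w_i|B,w_1,\dots,w_{i-1})
$$

are nondecreasing, and their sum is $\mathcal K(W|B)\le F_G$.

In this subsection put $n=\lceil\eta^3M\rceil$ and $L=K-2n$. Then $k_i\le2F_G/K$ for $i\le2n$, and (A2) gives $\mathbb E|\psi(w_1)|^2\le CF_G/\kappa$.

Let $j$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. A bar denotes subtraction of the conditional mean given $j$ and $w_1,\dots,w_{n+j}$. For $0\le i\le L$, define

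$$
r_i=y-\frac1{\sqrt K}\sum_{l=1}^i\phi(w_{2n+l}),\qquad s_i=\eta+(1+\eta)\frac{L-i}K,
$$

$$
A_i=(1+s_i\Lambda)^{-1},\qquad U_i=\tfrac12\mathbb E|\bar r_i|^2_{A_i}.
$$

We have $1\le s_0\le1+2\eta$, $A_i\le1$ and $A_i\le\eta^{-1}(1+\Lambda)^{-1}$. Since $K\ge\eta^{-18}$,

$$
A_{i+1}-A_i=\frac{1+\eta}KA_{i+1}\Lambda A_i\ge\frac{1+\delta}KA_{i+1}\Lambda A_{i+1}.\tag{A7}
$$

*One step.* With $h=K^{-1/2}(1+\Lambda)^{1/2}A_{i+1}r_i$ and $w=w_{2n+i+1}$,

$$
U_{i+1}=\tfrac12\mathbb E|\bar r_i|^2_{A_{i+1}}-\mathbb E\langle\bar h,\psi(w)\rangle+\frac1{2K}\mathbb E\big|\overline{\phi(w)}\big|^2_{A_{i+1}}.\tag{A8}
$$

To bound $h$, write $r_i=(1-i/K)y+(i/K)(y-X)+\zeta$. By exchangeability, $\zeta$ is the error of sampling without replacement, so $\mathbb E|\zeta|_{A_{i+1}}^2\le\mathbb E|\phi(w_1)|_{A_{i+1}}^2$. Hence

$$
\mathbb E|r_i|^2_{A_{i+1}}\le CF_G/\eta,\qquad\mathbb E|h|^2\le CF_G/(K\eta^2).
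$$

In the middle term of (A8) we may exchange $w$ with $w_{n+j+1}$, since $\bar h$ involves neither. Thus $\mathbb E\langle\bar h,\psi(w)\rangle$ is $1/n$ times the left side of (A3), for the points $w_{n+1},\dots,w_{2n}$ and the $\sigma$-field $\mathcal G$ generated by $w_1,\dots,w_n$. The entropy in (A3) is at most $k_{n+i+1}+\dots+k_{2n+i}$.

For the last term of (A8), apply (A2) with $A=\eta(1+\Lambda)A_{i+1}$ to the conditional law of $w$. Its mean relative entropy is at most $2F_G/K$, so $\mathbb Ex^2\le4\delta^3F_G$. The conditional variance of $\psi(w)$ in the norm $|\cdot|_A$ is at least $\operatorname{Tr}A\Omega-2x\sqrt D-x^2$.

By (A7), the increase from $A_i$ to $A_{i+1}$ absorbs the $\Omega$ term of (A3). We obtain

$$
U_{i+1}\ge U_i+\frac{\operatorname{Tr}\Lambda A_{i+1}}{2K}-\frac{1+10\delta}n\sum_{l=1}^nk_{n+i+l}-\frac{C\eta F_G}K .
$$

Sum over $i$, and compare the sum of traces with an integral over $s\in[\eta,1]$:

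$$
U_L+\mathcal K(W|B)\ge U_0+\tfrac12\ln\det(1+\Lambda)-\tfrac12\ln\det(1+\eta\Lambda)-C\eta F_G.\tag{A9}
$$

*The final value.* Up to a function of the conditioning variables, $r_L$ equals

$$
y-X+\frac1{\sqrt K}\sum_{l=1}^{n-j}\big[\phi(w_{n+j+l})-\phi(w_l)\big].
$$

The brackets are uncorrelated by exchangeability. The last term therefore has mean square at most $4n\,\mathbb E|\psi(w_1)|^2/(K\eta)\le C\eta^2F_G$ in the norm $|\cdot|_{A_L}$. Thus

$$
U_L\le\tfrac12\mathbb E|y-X|^2+C\eta F_G .
$$

*The initial value.* Let $z=\mathbb E[(1+\Lambda)^{-1/2}y\,|\,w_1,\dots,w_{2n}]$. Then $2(1+2\eta)U_0\ge\kappa D-\mathbb E|z|^2$.

The mutual information between these $2n$ units and $B$ is at most $4nF_G/K$. Apply (A4) to the teacher vectors, with $h=z/(10\sqrt K)$:

$$
\frac M{10K}\mathbb E|z|^2\le\frac{8nF_G}K+\frac M{20K}\mathbb E|z|^2+\delta D .
$$

Hence $\mathbb E|z|^2\le C\eta F_G$ and $U_0\ge\kappa D/2-C\eta F_G$. Inserting both endpoint bounds into (A9) proves the lower bound in (6).

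### 3. Derivation of the upper bound

We construct a trial law for (A1). Take $n$ and $n_0$ as in Proposition 1. Split the student into a block $W_0$ of size $n_0$ and blocks $W_1,\dots,W_m$ of size $n$. Write $X=\sum_jX_j$ accordingly, and put $p=n_0/K$. Then

$$
p\le\frac{4\eta}\kappa,\qquad\frac\kappa{4\eta}\le m-1,\qquad m+1\le\frac\kappa\eta .
$$

Split $F_G=F_G^\Pi+F_G^\perp$ between the range of $\Pi$ and its complement.

*The trial law.* Draw $W_0$ from the prior, independently of $B$. Couple $\Pi y$ and $\Pi X_0$ optimally and independently to Gaussian vectors. Their difference $Y$ has law $\mathcal N(0,(\kappa+p)\Pi\Lambda)$.

Given $Y$, draw $G$ with density proportional to $e^{-|Y-G|^2/2}$ relative to $\mathcal N(0,(1-p)\Pi\Lambda)$. The mean energy plus the mean relative entropy of this choice equals

$$
\tfrac12\ln\det\big(1+(1-p)\Pi\Lambda\big)+\frac{\kappa+p}2\operatorname{Tr}\frac{\Pi\Lambda}{1+(1-p)\Lambda}\le(1+C\eta)F_G^\Pi .
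$$

Next we distribute $G$ among the blocks. In an eigendirection with eigenvalue $\ell$, put $\ell'=(1-p)\ell$. The variance of $G$ is $\ell'(1+\gamma)$, where

$$
\gamma=\frac{\ell'}{1+\ell'}\Big(\frac{(\kappa+p)\ell}{1+\ell'}-1\Big),\qquad|\gamma|\le\frac{2\kappa\ell}{1+\ell}.
$$

With independent standard Gaussians $Z_j$, set

$$
G_j=\frac Gm+\sqrt{\frac{\ell'}m\Big(1-\frac\gamma{m-1}\Big)}\;\Big(Z_j-\frac1m\sum_{i=1}^mZ_i\Big).
$$

Then $\sum_jG_j=G$, and each $G_j$ has exactly the law $\mathcal N(0,(n/K)\Pi\Lambda)$. Relative to the product of these laws, the additional relative entropy is at most $\gamma^2/(2(m-1))$ per direction. In total it is at most $C\eta\kappa D$.

Finally draw each $W_j$, independently given $G_j$, from an optimal coupling of a prior block with this Gaussian law. Every block then has the prior as its marginal. By data processing, $\mathcal K(W|B)$ is at most the Gaussian relative entropy just computed.

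The triangle inequality gives

$$
\mathbb E|\Pi(y-X)-(Y-G)|^2\le\big(\sqrt\kappa+\sqrt{m+1}\big)^2\,\mathcal W\le4\kappa\mathcal W/\eta .
$$

Consequently $\mathcal K(W|B)\le CF_G$, and

$$
\tfrac12\mathbb E|\Pi(y-X)|^2+\mathcal K(W|B)\le F_G^\Pi+C\eta F_G+C\kappa\mathcal W/\eta^2.\tag{A10}
$$

*The remaining modes.* Let $r_j=(1-\Pi)(y-\sum_{i<j}X_i)$ and $\rho=\max_{j\le m+1}\mathbb E|r_j|^2$. Apply (A4) to block $j$ with

$$
h=-\eta^{-1}K^{-1/2}(1+\Lambda)^{1/2}r_j .
$$

Here $|h|_\Omega^2\le|r_j|^2/K$ and $|h|^2\le2|r_j|^2/(K\eta^2)$. By the chain rule, the entropies sum to at most $\mathcal K(W|B)$. Therefore every partial sum of $-\mathbb E\langle r_j,X_j\rangle$ is at most $C\eta(\rho+F_G)$. Expanding the squares gives

$$
\rho\le(1+\kappa)\operatorname{Tr}(1-\Pi)\Lambda+C\eta(\rho+F_G).
$$

These eigenvalues are below $\eta^2$, so $\rho/2\le F_G^\perp+C\eta F_G$. Together with (A10), this proves the upper bound. ∎

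## Appendix B: Calculations for the different scenarios

### 1. The Gaussian coupling

**Lemma 2.** Let $\phi$ be a centered Lipschitz map from the sphere to a finite-dimensional space, with covariance $\Lambda=\operatorname{diag}(\ell_1\ge\ell_2\ge\dots)>0$. For independent uniform points,

$$
W_2^2\Big(\frac1{\sqrt n}\sum_{k=1}^n\phi(w_k),\,\mathcal N(0,\Lambda)\Big)\le\frac2n\sum_{i,j}\frac{\int(\nabla\Delta^{-1}\phi_i\cdot\nabla\phi_j)^2d\mu}{\max(\ell_i,\ell_j)} .\tag{B1}
$$

*Proof.* Call the normalized sum $Z$, and put

$$
\Theta_{ij}=\frac1n\sum_k\nabla(-\Delta)^{-1}\phi_i(w_k)\cdot\nabla\phi_j(w_k)-\Lambda_{ij}.
$$

This is an average of independent centered variables. Let $Z_s=\sqrt{1-s}\,Z+\sqrt s\,G$, with an independent $G\sim\mathcal N(0,\Lambda)$. For a test function $f$, integration by parts on the sphere and in $G$ gives

$$
\frac d{ds}\mathbb Ef(Z_s)=-\frac12\sum_{i,j}\mathbb E\,\Theta_{ij}\,\partial_i\partial_jf(Z_s)=\mathbb E\,v\cdot\nabla f(Z_s).
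$$

Here $v_j=-(2\sqrt s)^{-1}\sum_{i\le j}U_{ij}G_i/\ell_i$, with $U_{ii}=\Theta_{ii}$ and $U_{ij}=\Theta_{ij}+\Theta_{ji}$ for $i<j$.

A solution of the continuity equation has Wasserstein speed at most the $L^2$ norm of its velocity (Ref. [23], Theorem 8.3.1). Integrating in $s$ gives $W_2^2\le\sum_{i\le j}\mathbb EU_{ij}^2/\ell_i$, and (B1) follows. ∎

### 2. Proof of Theorem 1

Since $g$ is 1-Lipschitz, $\operatorname{Lip}(\phi)^2\le u\|S\|$ and $\operatorname{Tr}\Lambda\le u\operatorname{Tr}S/N$. Using the prior in (A1), we find

$$
0\le F,\,F_G\le\kappa\operatorname{Tr}\Lambda\le t\operatorname{Tr}S/N.\tag{B2}
$$

Also $0\le te\le F$ and $0\le te_G\le F_G$. We may therefore assume that $\eta$ is small.

Condition (L) holds with $\Gamma=1+3\alpha M\|S\|$. We redefine $\eta=(\Gamma/M)^{1/18}$, which changes it by a bounded factor. Apply Lemma 2 to $\Pi\phi$. The denominators are at least $\eta^2$, and the spectral gap of the sphere is $N-1$, so

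$$
\mathcal W_n\le\frac{2\operatorname{Lip}(\phi)^2\operatorname{Tr}\Lambda}{n\eta^2(N-1)}\le2\eta^{15}\operatorname{Tr}\Lambda\qquad(n\ge\eta M).
$$

Since $\ln\det(1+\eta\Lambda)\le\eta\operatorname{Tr}\Lambda$, Proposition 1 gives the first bound in (7).

The function $F$ is concave in $t$, and Eq. (3) gives $t^2|F_G''|\le2\kappa D$. Comparing left and right difference quotients with step $t\sqrt\eta/2$ gives the second bound.

For Gaussian training inputs, average using $\mathbb E\|S\|\le C(1+N/P)$, $\mathbb E(\operatorname{Tr}S/N)^2\le3$ and $\alpha N/P=\beta/K$. ∎

### 3. Proof of Theorem 2

Constants may now depend on $N$ and $\beta_0$. We allow $u\ge1/2$, and put

$$
x=\frac{u^a}M=\Big(\frac{N\alpha}{\alpha_*}\Big)^a\ge\frac1{2M},\qquad\eta=x^{1/(20d)} .
$$

Jensen's inequality and Eq. (4) give, for $0<s\le1$,

$$
\mathbb E\ln\det(1+s\Lambda)\le\sum_{l\ge1}n_l\ln(1+su\lambda_l)\le C(su)^a.\tag{B3}
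$$

In particular $F_G\le C\kappa u^a$.

*Condition (B).* Let $\theta=u^{-1/(d+3)}/4$, and consider the cap $\{w':|w'-w|\le\theta\}$. Its center of mass is $c_\theta w$, with $c_\theta\ge1-\theta^2/2$. Let $\phi^\circ(w)$ be the average of $\phi$ over the cap, divided by $c_\theta$.

The cap has measure at least $c\theta^d$. Hence $\langle f,\phi^\circ(w)\rangle^2\le C\theta^{-d}\langle f,\Lambda f\rangle$ for every $f$, and

$$
|(1+\Lambda)^{-1/2}\phi^\circ(w)|^2\le Cu^a .
$$

If $|w\cdot\xi|>\theta|\xi|$, then $g(w'\cdot\xi)$ is linear on the cap, and the rescaled average reproduces $g(w\cdot\xi)$. Otherwise the error is $O(\theta|\xi|)$. The centering contributes $O(\theta^2|\xi|)$. Thus

$$
|\phi(w)-\phi^\circ(w)|^2\le Cu\theta^2\int|\xi|^2\big(\mathbf 1_{|w\cdot\xi|\le\theta|\xi|}+\theta^2\big)\,d\nu .
$$

For $\beta=0$ this is at most $Cu\theta^3\le Cu^a$.

For $\beta>0$, take a $\theta$-net of at most $C\theta^{-d}\le CM$ points and double the width of the slab. At each net point the integrand $Z$ satisfies $\mathbb Ee^{Z/8}\le1+C\theta$. By Chernoff's bound, outside an event of probability $CM^{-6}$ the integral is at most $C(\theta+P^{-1}\ln M)$ for all $w$. Since $u/P\le\beta_0$,

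$$
\sup|\psi|^2\le C(u^a+\ln M)\le CM\sqrt x\le\eta^{18}M
$$

for small $x$. By (B2), Cauchy–Schwarz and $u\le M^2$, the exceptional event contributes at most $C\kappa/M$ to the free energies.

*The coupling.* Let $\omega_l=l(l+N-2)$. By isotropy,

$$
\sum_m\nabla Y_{lm}\nabla Y_{lm}^{\mathsf T}=\frac{n_l\omega_l}d\,1\tag{B4}
$$

on the tangent space. Work first in $L^2$ of the Gaussian input law. Apply Lemma 2 to the degrees $1\le l\le L$ with $\lambda_l>0$, and couple the higher degrees independently. Since $d\ge4$, the mean squared distance is at most

$$
\frac{Cu}n\sum_{l\le l'\le L}n_ln_{l'}\lambda_{l'}\frac{\omega_{l'}}{\omega_l}+2u\sum_{l>L}n_l\lambda_l\le Cu\Big(\frac{L^{d-3}}n+L^{-3}\Big).
$$

Take $L=\lceil n^{1/d}\rceil$. Evaluating the coupled functions at independent Gaussian inputs preserves their mean squared distance. So at any temperature,

$$
\mathbb E\mathcal W\le Cu(\eta M)^{-3/d}=Cu^a(x/\eta)^{3/d}\le C\eta^3u^a .
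$$

Proposition 1 and (B3) now give $|F-F_G|\le C\eta^a\kappa u^a$, and $\kappa u^a=t\,u^{-3/(N+2)}$. The bound on $e$ follows by the same difference quotients as before. ∎

### 4. The size of the Gaussian quantities

Define

$$
H=\sum_{l\ge1:\;u\lambda_l\le1}un_l\lambda_l,\qquad D_0=\sum_{l\ge1}\frac{un_l\lambda_l}{1+u\lambda_l}\ge\frac H2 .
$$

We claim

$$
F_G\ge c\kappa H\quad(0\le\beta\le\beta_0),\qquad te_G\ge\kappa H/8\quad(\beta=0).\tag{B5}
$$

For $\beta=0$, both follow from Eqs. (3) and (5).

For $\beta>0$, let $v_p$ be the vector of harmonic coefficients of degree at least one of $w\mapsto\sqrt{u/P}\,g(w\cdot\xi^p)$. The Sherman–Morrison formula gives

$$
D=\sum_p\frac{q_p}{1+q_p},\qquad q_p=v_p^{\mathsf T}\Big(1+\sum_{p'\ne p}v_{p'}v_{p'}^{\mathsf T}\Big)^{-1}v_p .
$$

Operator convexity of the inverse gives $\mathbb Eq_p\ge D_0/P$, as in Ref. [24]. With $\varrho=|\xi^p|^2/N$, we have $q_p\le\beta_0\varrho$, and $q_p/\varrho$ is independent of $\varrho$. Hence $\mathbb ED\ge D_0/(1+3\beta_0)$, which proves (B5).

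It remains to estimate $H$:

$$
H\ge c\min(u,u^a)\quad\text{in (F)},\qquad H\ge c\,u\,(1+\alpha)^{-1/2}\quad\text{in (P)}.\tag{B6}
$$

The first bound follows from the asymptotics after Eq. (4).

For the second, Eq. (4) shows that the ratio of successive even terms $n_l\lambda_l$ is at least $l(l-1)^2/[(l+2)(l+3)^2]$. Since $n_2\lambda_2\to c_2>0$, we get $n_l\lambda_l\ge cl^{-5}$ for even $l\ge2$, uniformly in large $N$.

Put $k=\max(20,2k_0+4)$, and let $l$ be the least even integer above $k+\alpha^{1/10}$. For large $N$,

$$
n_l\ge\binom{l+N-2}k\ge\frac{(lN)^{k/2}}{k^k}\ge u .
$$

As $n_l\lambda_l\le1$, this degree contributes to $H$. This proves (B6).

### 5. Proof of Theorem 3

**Below the threshold.** The statements on $F/F_G$ and $\varepsilon_g/e_G$ follow from (B5) and (B6). Use Theorem 1 in limit (P) or when $u<1$, and Theorem 2 otherwise.

By exchangeability, (B2) and (B3), $\mathcal K(w_1|B)\le F/K=o(N)$. In (F), Pinsker's inequality gives $p(r)-p_0(r)\to0$. In (P), $p_0(r)\le2Me^{-N/8}$, and therefore

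$$
p(r)\le\frac{F/K+\ln2}{\ln(1/p_0(r))}\to0 .
$$

**The free energy above the threshold.** Using the high-temperature Gibbs law in (A1) shows that $F$ is at most its value at $\beta=0$.

Split the student into $\kappa$ groups of $M$ units. Its output is the average of $\kappa$ networks of width $M$. Convexity of the square gives $F\le\kappa F_1$, where $F_1$ is the high-temperature free energy for $K=M$ and $t=u$.

To bound $F_1$, partition the sphere into $Q$ cells of diameter at most

$$
\theta=M^{-1/d}(\alpha_*/\alpha)^{1/2},\qquad\text{so that}\qquad u\theta^2=NM^{(d+1)/d}.
$$

Reveal the number of teacher vectors in each cell, and reveal $y$ plus standard Gaussian white noise. Draw $W$ from the conditional law of $B$ given these observations. Then $W$ has the prior as its marginal.

Let $\Sigma$ be the mean conditional covariance of $y$ given the occupation numbers. The Gaussian bounds on mutual information and on estimation error give

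$$
\mathcal K(W|B)\le\ln\binom{M+Q}M+\tfrac12\ln\det(1+\Sigma),\qquad\tfrac12\mathbb E|y-X|^2\le\operatorname{Tr}\frac\Sigma{1+\Sigma}.
$$

Hence

$$
F_1\le M\big[1+\ln(1+Q/M)\big]+\tfrac32\ln\det(1+\Sigma).
$$

Here $\Sigma=\frac12\mathbb E(\phi(w)-\phi(w'))^{\otimes2}$, where $w$ has law $\mu$ and $w'$ is uniform in the cell of $w$.

In (P), we can take $Q\le(5/\theta)^N$, and $\operatorname{Tr}\Sigma\le u\theta^2\le CNM$.

In (F), we can take $Q\le C\theta^{-d}=CM(\alpha/\alpha_*)^{d/2}$. By (B4), the mean diagonal entry of $\Sigma$ in degree $l$ is at most $Cu\theta^2\lambda_l\omega_l\le Cu\theta^2l^{-d-1}$. Hadamard's inequality and concavity give

$$
\ln\det(1+\Sigma)\le C(u\theta^2)^{d/(d+1)}\le CM .
$$

In both limits, therefore,

$$
F\le CNK\ln(\alpha/\alpha_*).
$$

By (B5) and (B6), $F_G\ge cNK(\alpha/\alpha_*)^{1/2}$, and for $\beta=0$ the same lower bound holds for $te_G$. Since $te\le F$, this proves all claims in (ii) except specialization.

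**Specialization in (F).** Let $\beta=0$ and $\theta=rM^{-1/d}$. Call $b_j$ isolated if no other $\pm b_{j'}$ lies within $2\theta$ of it. The mean fraction of non-isolated vectors is at most $Cr^d$.

Place a smooth radial bump of height one and radius $\theta$ at each isolated $\pm b_j$. Their sum $\chi$ is even and takes values in $[0,1]$. Scaling and interpolation give $\|\chi\|^2_{H^{(d+3)/2}}\le CM\theta^{-3}$. Moreover,

$$
\epsilon_\nu=\frac M2\sum_{l,m}\lambda_l\Big[\frac1K\sum_iY_{lm}(w_i)-\frac1M\sum_jY_{lm}(b_j)\Big]^2 .
$$

Since $\lambda_l^{-1}\le Cl^{d+3}$ for even $l\ge2$, Cauchy–Schwarz yields

$$
\mathbb E\Big|\frac1K\sum_i\chi(w_i)-\frac1M\sum_j\chi(b_j)\Big|^2\le Cr^{-3}\alpha_*\varepsilon_g\to0 .
$$

Thus $\liminf p(r)\ge1-Cr^d$. As $p$ increases with $r$, applying this bound at arbitrarily small radii gives $p(r)\to1$.

**Specialization in (P).** Let $\beta=0$. With probability tending to one, all overlaps between distinct teacher vectors are at most $N^{-1/4}$ in absolute value. Fix an integer $k>4k_0$ and put $l=2k+2$. The Gram matrices of $(b_j^{\otimes k})$ and of $(b_j^{\otimes l})$ then have norm $1+o(1)$.

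With $R_{ij}=w_i\cdot b_j$, the first of these bounds gives $\sum_jR_{ij}^{2k}\le1+o(1)$ for every $i$. The power series of the kernel gives

$$
\epsilon_\nu\ge\frac{Mc_l}2\Big|\frac1K\sum_iw_i^{\otimes l}-\frac1M\sum_jb_j^{\otimes l}\Big|^2 .
$$

Pairing this tensor with $\sum_jb_j^{\otimes l}$, we obtain $K^{-1}\sum_{i,j}R_{ij}^l\ge1-C\sqrt{\epsilon_\nu}$. Since $\varepsilon_g\to0$, it follows that $K^{-1}\sum_i\max_jR_{ij}^2\to1$ in probability. As $M^{-1/d}\to1$, this gives $p(r)\to1$. ∎
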